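# Beyond Profile Entropy: The Instance-Optimal Size of Sufficient Statistics for Label-Invariant Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Label-invariant questions about a discrete distribution can be answered from the sample profile, which may carry about $\sqrt n$ bits of entropy. We determine how many of these bits are needed. Call a code $\delta$-sufficient if, for every source, a decoder can turn its message into a profile whose law is within total variation $\delta$ of the true law. Up to logarithmic factors of $n$, the optimal expected message length under a distribution $p$ is
$$1+\sum_{j\ge1}\min\{K_j,\ j,\ \log^2(1/\delta)\},\qquad K_j:=\#\{x:\ j^2\le np_x<(j+1)^2\},$$
for every $p$ and every $\delta\in[0,1/4]$. One explicit code attains this length for all $p$, and no code beats it at even one $p$. It follows that a) profile entropy is the zero-error endpoint of a full tradeoff; b) the worst-case size is $\tilde\Theta(\min\{n^{1/3}\log^{4/3}(1/\delta),\sqrt n\})$, so about $n^{1/3}$ bits preserve all label-invariant inference with no loss in sample size. The same analysis replaces profile entropy by a smaller quantity in the guarantee for profile maximum likelihood, and bounds the overhead of lossless profile compression by that quantity.

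## 1 Introduction

A sample is often summarized before anyone knows what will be asked of it. The classical solution is to keep a sufficient statistic, and the natural question is how small that statistic can be.

Take $n$ independent draws from an unknown distribution over a large alphabet, and suppose the future questions do not depend on the names of the symbols. Entropy estimation, species counting, and uniformity testing are examples. For all such questions it is enough to keep the *profile*, which lists the symbol counts without their labels. Hao and Orlitsky [11] proposed the entropy of the profile as the effective size of this sufficient statistic. They showed that it controls guarantees for estimation, inference, and compression.

Entropy, however, counts sampling noise along with information. Under the uniform distribution on $n^{1/3}$ symbols, the profile has about $n^{1/3}$ bits of entropy. We will see that polylogarithmically many bits suffice in this case, even for an encoder that does not know the source and must be correct for all sources.

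This paper separates the information in a profile from its noise. We find the size of the smallest approximately sufficient statistic, for every distribution and every level of accuracy.

### 1.1 Sample Profiles and Sufficient Codes

Let $\Delta_{\mathcal X}$ be the set of distributions on a finite or countable alphabet $\mathcal X$, and let $X^n$ be an i.i.d. sample from $p\in\Delta_{\mathcal X}$. Write $N_x$ for the number of occurrences of $x$, and $\lambda_x:=np_x$ for its mean. The *pattern* $\Psi$ is the partition of $\{1,\dots,n\}$ that groups positions holding equal symbols. The *profile* $\Phi$ is the multiset of its block sizes, that is, of the nonzero counts $N_x$. Its Shannon entropy $H(\Phi)$ is the *profile entropy*.

A *code* has an encoder, which maps $X^n$ to a word of a prefix-free binary code, and a decoder, which maps that word to a length-$n$ profile $\Phi'$. Both may be randomized, and they may share randomness independent of the sample. The code is **$\delta$-sufficient** if
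$$\mathrm{TV}\big(\mathrm{Law}_q(\Phi'),\ \mathrm{Law}_q(\Phi)\big)\le\delta\qquad\text{for all }q\in\Delta_{\mathcal X}.$$
Any estimator, test, or confidence procedure designed for $\Phi$ can then be run on $\Phi'$, and its error probability changes by at most $\delta$. The decoded profile need not equal the original one.

Divide $[1,\infty)$ into *cells* $C_j:=[j^2,(j+1)^2)$, and let $K_j$ be the number of symbols with $\lambda_x\in C_j$. Define the *sufficiency rate* and the *breadth* of $p$ by
$$R_n(p,\delta):=1+\sum_{j\ge1}\min\{K_j,\ j,\ \log^2(1/\delta)\},\qquad B_n(p):=1+\#\{j:K_j>0\}.$$

Logarithms are natural unless marked, and $\log(1/0)=\infty$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide absolute constants and absolute powers of $\log n$. They hide no dependence on $\delta$, $p$, or $\mathcal X$.

### 1.2 Applications and Prior Works

#### Approximate Sufficiency

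The definition above is Le Cam's approximate sufficiency [13], applied to the profile. Hayashi and Tan [12] studied the corresponding coding problem for regular parametric families of fixed dimension $d$, and found the optimal length to be $(d/2)\log n$ to first order. Their theory does not cover profiles, where the dimension is unbounded and the likelihood is a sum over all labelings.

For profiles, the available sufficient statistic has been the profile itself. Hao and Orlitsky [11] showed that its entropy is, up to logarithmic factors, $1+\sum_j\min\{K_j,j\}$. This can be as large as $\sqrt n$.

#### Property Inference

Profile maximum likelihood (PML) [15] is competitive with any estimator of a symmetric property, with the error probability amplified by $e^{3\sqrt n}$ [2]. In terms of sample size, this is an overhead of order $\sqrt n$. The overhead was reduced to $\tilde O(1+H(\Phi))$ in [11], and to $n^{1/3+c}$ for every $c>0$ by Han and Shiragur [10]. Neither of these two bounds implies the other. Han [6] showed that the exponent $1/3$ in the amplification factor is optimal.

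#### Compression and Estimation

The redundancy of patterns is $\tilde\Theta(n^{1/3})$ [1]. The optimal regret of distribution estimation against the permutation-invariant oracle is about $n^{1/3}/n$ [9]. Local moment matching [7] estimates the sorted distribution from low-order moments in short intervals, and permutation mixtures are known to be close to product measures [8].

These results suggest that a profile holds fewer than $\sqrt n$ useful bits. They do not provide a sufficient statistic, because they estimate, cover, or approximate the unknown law. A decoder that resamples from an estimate adds fresh sampling noise to the estimation error, and this doubled noise is detectable.

## 2 New Results

We first state the characterization and describe the code that attains it. We then give consequences for inference and lossless compression, and evaluate the rate for several distribution families. Most proofs are in the appendices.

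### 2.1 The Size of Sufficient Codes

**Theorem 1 (Instance-optimal sufficiency).** *Let $n\ge2$ and $\delta\in[0,1/4]$.*

*(a) There is a $\delta$-sufficient code whose expected length under every $p$ is $\tilde O(R_n(p,\delta))$. Its encoder is deterministic and reads only the profile.*

*(b) For every $\delta$-sufficient code and every $p$,*
$$1+\mathbb E_p[\text{length}]\ \ge\ 1+I_p(X^n;\Phi')\ \ge\ \tilde\Omega(R_n(p,\delta)).$$

Three remarks help in reading the theorem.

1. Part (b) holds at each individual $p$, with no maximum over a neighborhood. A code tuned to a favored distribution gains at most logarithmic factors there, provided it stays valid for the others.
2. The three terms of the minimum correspond to three ways of describing the counts in a cell. One can list the $K_j$ counts, or list how often each of the $2j+1$ possible values occurs, or send about $\log(1/\delta)$ moments with about $\log(1/\delta)$ digits each.
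3. For $n^{-O(1)}\le\delta\le1/4$, the rate is $\tilde\Theta(B_n(p))$. Each occupied cell costs polylogarithmically many bits, however many symbols it holds.

At $\delta=0$, the code of part (a) is lossless, and part (b) applies to $\Phi'=\Phi$. We recover the characterization of profile entropy in [11].

**Corollary 1.** $1+H(\Phi)=\tilde\Theta(R_n(p,0))$.

Maximizing over $p$ gives the worst-case tradeoff.

**Corollary 2.** *On an infinite alphabet, the smallest worst-case length of a $\delta$-sufficient code, expected or maximal, is*
$$\tilde\Theta\Big(\min\big\{n^{1/3}\log^{4/3}(1/\delta),\ \sqrt n\big\}\Big).$$

Thus $\tilde\Theta(n^{1/3})$ bits are necessary and sufficient for any error from $1/4$ down to an inverse polynomial. All $\sqrt n$ bits are needed only when $\log(1/\delta)$ reaches about $n^{1/8}$.

### 2.2 The Power-Sum Sketch

Split the integers in each cell $C_j\cap[1,n]$ into *windows* of $\lfloor j/\log n\rfloor+1$ consecutive values, the last one possibly shorter. Each cell has $O(\log n)$ windows. Let $a_W$ be the smallest element of window $W$, and set
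$$\ell:=\min\{n,\ \lceil70\log(2n/\delta)\rceil\}.$$

> **Encoder.** For every window $W$ containing a count, send the integers
> $$T_{W,k}:=\sum_{x:\,N_x\in W}(N_x-a_W)^k,\qquad 0\le k\le\ell.$$
> The collection $T$ of these integers is the *sketch*.
>
> **Decoder.** Draw a uniformly random pattern with sketch $T$, and output its profile.

For $\delta\ge n^{-O(1)}$, the sketch can be computed from the counts in near-linear time. Sketches of disjoint parts of the alphabet add. In the sequential model of [11], where the encoder learns the previous count of each arriving symbol, an arrival changes at most two windows.

**Why it works.** Once we know which symbols fall in each window, the probability of a pattern is a product of permanents. Barvinok's theorem [3] gives a disc on which these permanents have no zeros, after we remove the symbols that fell far from their means. The Taylor coefficients on that disc are symmetric polynomials in the counts, so the sketch determines the first $\ell$ of them. Consequently, patterns with the same sketch are almost equally likely.

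**Why it cannot be improved.** The bias of a code is a polynomial in the source distribution that is small on the whole simplex. Markov's inequality for polynomials then forces the code to preserve every low-degree statistic of the profile, sample by sample. From such statistics we recover exact local power sums. A divisibility argument shows that $\ell$ power sums have entropy about $\ell^2$.

### 2.3 Adaptive Property Estimation

Let $\mathcal P\subseteq\Delta_{\mathcal X}$. Call $f:\mathcal P\to\mathbb R$ *$(m,\varepsilon)$-estimable* if some estimator that reads the pattern of $m$ draws is within $\varepsilon$ of $f(q)$ with probability at least $9/10$, for all $q\in\mathcal P$. For symmetric $f$ and label-invariant $\mathcal P$ on a finite alphabet, reading only the pattern is no restriction [11, Theorem 2].

**Theorem 2 (PML adapts to breadth).** *For every $p$, there are a number $m_0=\tilde\Omega(n/B_n(p))$ and an event of probability at least $1-1/n$ under $p$ on which the following holds. For every $\mathcal P\ni p$, every $(m,\varepsilon)$-estimable $f$ with $m\le m_0$, and every $q\in\mathcal P$ that gives the observed profile at least the probability that $p$ does,*
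$$|f(q)-f(p)|\le2\varepsilon.$$
*In particular, this holds for the PML distribution over $\mathcal P$.*

We have both $B_n(p)\le R_n(p,0)=\tilde O(1+H(\Phi))$ and $B_n(p)=O(n^{1/3})$. The overhead in Theorem 2 therefore improves on those of both [11] and [10].

### 2.4 Lossless Profile Compression

**Theorem 3.** *There is one lossless prefix code for length-$n$ profiles whose expected length under every $p$ is at most $H(\Phi)+\tilde O(B_n(p))$, with entropy measured in bits.*

The schemes of [11] are faster, but attain $H(\Phi)$ only up to a polylogarithmic factor. Theorem 3 attains $(1+o(1))H(\Phi)$ whenever the entropy exceeds the breadth by a power of $n$. It also makes the $\tilde O(n^{1/3})$ redundancy bound of [1] depend on the instance.

### 2.5 Sufficiency Rates for Structured Families

**Histogram distributions.** If $p$ takes $t$ distinct values, then $B_n(p)\le t+1$. Its profile entropy can be $\tilde\Theta(\min\{(nt^2)^{1/3},\sqrt n\})$ [11]. For the uniform distribution on $\lfloor n^{1/3}\rfloor$ symbols,
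$$R_n(p,\delta)=\Theta(\min\{\log^2(1/\delta),n^{1/3}\}).$$

**Discretized Gaussians.** If the standard deviation $\sigma$ lies in $[\sqrt n,n]$, then $\max_xp_x\le1/\sigma$, so $B_n(p)\le1+\sqrt{n/\sigma}$. This is about the square root of the profile entropy $\tilde\Theta(n/\sigma)$ [11].

**Power laws.** Let $p_x\propto x^{-\alpha}$ on the positive integers, with $\alpha>1$ fixed. Then
$$R_n(p,\delta)=\Theta(y),\qquad y:=\min\Big\{\big(n\log^4(1/\delta)\big)^{1/(\alpha+2)},\ n^{1/(\alpha+1)}\Big\}.$$
To see this, let $J:=\sqrt{ny^{-\alpha}}$, so that $y=J\min\{J,\log^2(1/\delta)\}$. The cells up to $J$ contribute $O(y)$, and the later cells hold $O(y)$ symbols. Conversely, for a small constant $c$, each cell with $j\in[cJ,2cJ]$ holds $\Omega(y/J)$ symbols.

## 3 Extension and Conclusion

### 3.1 Polynomial-Time Decoding

A profile in which each value $\mu$ occurs $\varphi_\mu$ times corresponds to $n!/\prod_\mu\varphi_\mu!\,(\mu!)^{\varphi_\mu}$ patterns. The decoder can therefore treat the windows independently. In each window it samples a tuple of counts $(\mu_i)$ with the prescribed power sums, with weight $\prod_i1/\mu_i!$. Dynamic programming over partial power sums does this in expected time $n^{O(\ell^2)}$, which is quasi-polynomial for $\delta\ge n^{-O(1)}$. Narrower windows make it polynomial.

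**Theorem 4.** *Fix $\gamma,\beta>0$. There is an $n^{-\beta}$-sufficient code with polynomial expected encoding and decoding time whose expected length under every $p$ is $\tilde O(n^\gamma B_n(p))$. The constants depend on $\gamma$ and $\beta$.*

### 3.2 Concluding Remarks

Profile entropy is the cost of exact sufficiency. Once a small error is allowed, the cost falls to the breadth, and $R_n(p,\delta)$ describes the whole transition between the two.

We have not optimized the logarithmic factors. We also leave open whether polynomial-time decoding is possible without the factor $n^\gamma$.

## Appendices

Appendix A collects two standard tools. Appendices B and C prove the two halves of Theorem 1, and Appendix D derives the remaining results. We assume that $n$ exceeds a sufficiently large constant, since smaller $n$ can be absorbed into the hidden constants by sending the whole profile. The letter $c$ denotes positive absolute constants, and $D:=\lceil\log n\rceil$.

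## A Preliminaries

**Poisson sampling.** The counts $(N_x)$ have the law of independent $\mathrm{Poi}(\lambda_x)$ variables conditioned to sum to $n$. This event has probability at least $1/(e\sqrt n)$. Hence, for any $h\ge0$,
$$\mathbb E\,h(N)\le e\sqrt n\ \mathbb E_{\rm Poi}\,h(N),\qquad \mathrm{KL}\big(\mathrm{Law}(N)\,\|\,\mathrm{Law}_{\rm Poi}(N)\big)\le\log(e\sqrt n).\tag{1}$$

**Localization.** A binomial variable $Y$ with mean $\lambda$ satisfies $\Pr(|\sqrt Y-\sqrt\lambda|\ge t)\le2e^{-t^2}$, by the Chernoff bound. Let $N_x^+\sim1+\mathrm{Bin}(n-1,p_x)$. For $t\ge2$, it follows that
$$\Pr\big(|\sqrt{N_x^+}-\sqrt{\lambda_x}|\ge t\big)\le2e^{-(t-2)^2}.\tag{2}$$
Since $\mathbb E[N_xh(N_x)]=\lambda_x\mathbb E\,h(N_x^+)$, summing over $x$ gives
$$\Pr\big(\exists x:\ N_x\ge1,\ |\sqrt{N_x}-\sqrt{\lambda_x}|\ge t\big)\le2ne^{-(t-2)^2}.\tag{3}$$

## B Sufficiency of the Sketch

### B.1 Permanents and Power Sums

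We use the following result of Barvinok [3, Theorem 1.3]: *a square complex matrix whose entries all lie within $0.195$ of $1$ has nonzero permanent.* The first step of the next proof is his Taylor interpolation method. The second step extends it to matrices with some rows far from $1$, which we need when $\delta$ is very small.

**Lemma 1.** *Let $u\in\mathbb R^K$, $U:=\sum_x|u_x|\mathbf 1\{|u_x|>1/20\}$, and $F(v):=\operatorname{per}(e^{u_xv_i})_{x,i\le K}$. If $v,v'\in[0,1]^K$ have the same power sums of degrees $1,\dots,\ell$, then*
$$\Big|\log\frac{F(v)}{F(v')}\Big|\le K2^{-\ell}+\min\{2U,\ 2^{1-\ell}e^{45U}\}.$$

*Proof.* Call row $x$ *large* if $|u_x|>1/20$. There are $m\le20U$ large rows. Let $u^0$ be $u$ with its large entries replaced by zero, and define
$$F_v(z):=\operatorname{per}(e^{zu_xv_i}),\qquad F^0_v(z):=\operatorname{per}(e^{zu^0_xv_i}).$$
In both functions, the coefficient of $z^k$ is a symmetric polynomial of degree at most $k$ in $v$. For $k\le\ell$, it is therefore the same for $v$ and $v'$.

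*Step 1: the small rows.* For $|z|\le2$, the entries $e^{zu^0_xv_i}$ lie within $e^{1/10}-1<1/8$ of $1$. So $h_v:=\log(F^0_v/K!)$ is holomorphic on this disc, with $h_v(0)=0$ and $\operatorname{Re}h_v\le K/10$. By the Borel–Carathéodory inequality, its $k$th Taylor coefficient has modulus at most $(K/5)2^{-k}$. The functions $h_v$ and $h_{v'}$ agree through order $\ell$, so
$$|h_v(1)-h_{v'}(1)|\le K2^{-\ell}.$$

*Step 2: the large rows.* Consider a matrix whose entries lie within $1/8$ of $1$ and which has a row of ones. Let $M_i$ be its permanental minors along that row. Barvinok's theorem gives $\sum_i(1+\epsilon_i)M_i\ne0$ for all complex $|\epsilon_i|\le1/8$. The sum $\sum_i\epsilon_iM_i$ ranges over a disc of radius $\sum_i|M_i|/8$, so
$$\sum_i|M_i|\le8\Big|\sum_iM_i\Big|.$$

Apply this successively to the $m$ rows of ones in $F_v^0(z)$ that replace the large rows. Summed over all assignments of these rows to distinct columns, the moduli of the remaining minors total at most $8^m|F^0_v(z)|$. Expanding $F_v(z)$ along the same rows, we find that $G_v:=F_v/F_v^0$ satisfies
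$$|G_v(z)|\le8^me^{2U}\le e^{44U}\qquad(|z|\le2).$$

The functions $G_v$ and $G_{v'}$ also agree through order $\ell$. Cauchy's estimates give $|G_v(1)-G_{v'}(1)|\le2^{1-\ell}e^{44U}$. Comparing the permanents term by term shows that both values lie in $[e^{-U},e^U]$. Their logarithms thus differ by at most $\min\{2U,2^{1-\ell}e^{45U}\}$. The lemma follows from $F(v)=K!\,e^{h_v(1)}G_v(1)$. ∎

### B.2 Symbols Far from Their Windows

Let $A_W:=\{x:N_x\in W\}$, and call $A:=(A_W)_W$ the *assignment*. A window has the form $W=\{a,\dots,a+w\}$ with $w\le\sqrt a/\log n$. For $x\in A_W$, set
$$u_x:=w\log(\lambda_x/a),\qquad U_x:=|u_x|\mathbf 1\{|u_x|>1/20\}.$$
Set $U_x:=0$ if $N_x$ lies in no window. The total $U:=\sum_xU_x$ is a function of $A$.

**Lemma 2.** *For every $p$, we have $\mathbb E\,e^{6U}\le n$.*

*Proof.* We first use Poisson sampling. Suppose the value $N_x=\mu$ makes $U_x$ positive, so that $w\ge1$. Put $s:=\log(\lambda_x/\mu)$. Since $|u_x|\le w|s|+w^2/a\le w|s|+1/40$, we have
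$$w|s|\ge|u_x|/2\ge1/40.$$
Using $\mu!\ge(\mu/e)^\mu$, the inequality $e^s-1-s\ge|s|\min\{|s|,1\}/3$, and $\mu\ge w^2\log^2n$, we obtain
$$\Pr\nolimits_{\rm Poi}(N_x=\mu)\le e^{-\mu(e^s-1-s)}\le\exp\big(-w|s|\log^2n/120\big).$$
Also $1\le\mu\le\lambda_xe^{w|s|}$. Therefore
$$e^{6|u_x|}\Pr\nolimits_{\rm Poi}(N_x=\mu)\le\lambda_x\exp\big(-w|s|(\log^2n/120-13)\big)\le\lambda_xn^{-3}.$$
Summing over $\mu\le n$ gives $\mathbb E_{\rm Poi}e^{6U_x}\le1+\lambda_xn^{-2}$. By independence, $\mathbb E_{\rm Poi}e^{6U}\le2$. Now apply (1). ∎

### B.3 Proof of Theorem 1(a)

**Accuracy.** If $\ell=n$, Newton's identities recover the profile from the sketch, and there is no error. Assume $\ell<n$.

Let $\mathcal F_t$ be the set of patterns with sketch $t$. Take $\psi\in\mathcal F_t$ with block sizes $\mu_i$, and an assignment $A$ with $\Pr(t,A)>0$. Then
$$\Pr(\psi,A)=\prod_W\operatorname{per}\big(p_x^{\mu_i}\big)_{x\in A_W,\ i:\,\mu_i\in W}.$$
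In the window $\{a,\dots,a+w\}$, put $v_i:=(\mu_i-a)/w$, with $v_i:=0$ if $w=0$. We have
$$p_x^{\mu_i}=p_x^a\,(a/n)^{\mu_i-a}\,e^{u_xv_i}.$$
The first two factors come out of the permanent as $(a/n)^{T_{W,1}}\prod_{x\in A_W}p_x^a$, which depends only on $(t,A)$. Applying Lemma 1 in each window gives, for all $\psi,\psi'\in\mathcal F_t$,
$$\Big|\log\frac{\Pr(\psi,A)}{\Pr(\psi',A)}\Big|\le\eta(A):=n2^{-\ell}+\min\{2U,\ n2^{1-\ell}e^{45U}\}.$$
Averaging the corresponding ratio bounds over $\psi'$ yields
$$e^{-\eta(A)}\le|\mathcal F_t|\Pr(\psi\mid t,A)\le e^{\eta(A)}.\tag{4}$$

So, given $(t,A)$, the true pattern is within total variation $\eta(A)$ of the uniform law that the decoder uses. Let $y:=\log(2n/\delta)$. By Lemma 2, $\Pr(U>y)\le\delta/2$. If $U\le y$, then $2^{-\ell}\le e^{-48y}$ gives $\eta(A)\le3ne^{-3y}\le\delta/2$. The total error is at most $\delta$, for every source.

**Length.** We send the number of occupied windows, and then the name and the value $T_{W,0}$ of each, using $O(\log n)$ bits per item. For each such window we also send the index of $(T_{W,k})_{1\le k\le\ell}$ among its possible values.

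For $W\subseteq C_j$, this vector is determined by the list of counts in $W$. It is also determined by the number of times each value of $W$ occurs. Finally, $T_{W,k}\le n^k$ for $k\ge1$. The number of possible vectors is thus at most
$$(n+1)^{\min\{T_{W,0},\ 2j+1,\ \ell^2\}}.$$
With $\hat K_j:=\#\{x:N_x\in C_j\}$, the total length is
$$O(\log^2n)\Big(1+\sum_j\min\{\hat K_j,\ j,\ \ell^2\}\Big).\tag{5}$$

By (3), with probability $1-n^{-\omega(1)}$ every observed symbol has $|\sqrt{N_x}-\sqrt{\lambda_x}|<D$. On this event, for $j>2D$,
$$\min\{\hat K_j,j,\ell^2\}\le\sum_{|i-j|\le D}\min\{K_i,2i,\ell^2\}.$$
The cells with $j\le2D$ contribute $O(D^2)$, and $\ell=O(\log n)\log(1/\delta)$. Hence the length is $\tilde O(R_n(p,\delta))$ with probability $1-n^{-\omega(1)}$. It is always $\tilde O(n)$, so the same bound holds in expectation. ∎

## C The Lower Bound at Every Distribution

Fix a $\delta$-sufficient code and a distribution $p$, and write $I:=I_p(X^n;\Phi')$. The expected length is at least the entropy of the message given the shared randomness, and hence at least $I$. We bound $I$ from below in two ways. The first counts occupied cells, and the second measures the cost of high accuracy.

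### C.1 The Cost of Occupied Cells

**Lemma 3.** $I\ge cB_n(p)/\log^2n-O(\log n)$.

*Proof.* For $b\ge0$, let $\mathcal G_b:=\{x:bD\le\sqrt{\lambda_x}<(b+1)D\}$, with mass $m_b:=\sum_{x\in\mathcal G_b}\lambda_x$. Call $b\ge1$ *good* if $0<m_b\le n/25$ and $m_{b\pm1}\le2m_b$.

Start from any nonempty group with $b\ge1$, and keep moving to a neighbor of more than twice the current mass. The walk stops within $\log_2n$ steps. All but at most $26$ of the possible endpoints are good. There are at least $(B_n(p)-1)/D-1$ starting points, so at least $cB_n(p)/\log^2n-O(1)$ indices are good.

Fix a good $b$, and write $m:=m_b\ge D^2$. For $s\in[0,1]$, define a distribution $q^s$ by
$$nq^s_x:=\begin{cases}\lambda_x\,(1+40s/\sqrt m),&x\in\mathcal G_b,\\ \lambda_x\,(1-40s\sqrt m/(n-m)),&x\notin\mathcal G_b.\end{cases}$$
This changes each $\sqrt{\lambda_x}$ by at most $40$. Let $J$ be the set of integers $\mu$ with $(b-\frac12)D\le\sqrt\mu\le(b+\frac32)D$, and consider the profile statistic
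$$V:=\sum_x|J\cap[1,N_x]|.$$

Put $\theta_x:=\Pr_{q^s}(N_x^+\in J)$. By (2), $\theta_x\ge3/4$ on $\mathcal G_b$, and $\theta_x\le1/n$ outside $\mathcal G_{b-1}\cup\mathcal G_b\cup\mathcal G_{b+1}$. Differentiating the binomial expectations gives
$$\frac d{ds}\mathbb E_{q^s}V=\sum_xn\frac{dq^s_x}{ds}\theta_x\ge40\sqrt m\Big(\frac34-\frac{4m+1}{n-m}\Big)\ge20\sqrt m.$$
Deleting $X_i$ lowers $V$ by $\mathbf 1\{N_{X_i}\in J\}$. The Efron–Stein inequality therefore gives
$$\mathrm{Var}_{q^s}V\le\sum_xnq_x^s\theta_x\le5m+40\sqrt m+1\le7m.$$
By Chebyshev's inequality, a threshold on $V$ separates $p$ from $q^1$ with both error probabilities at most $0.07$. Applying this threshold to $\Phi'$ defines an event $E$ with
$$\Pr\nolimits_{q^1}(E)-\Pr\nolimits_p(E)\ge0.86-2\delta\ge1/3.$$

The likelihood ratio $\mathcal L$ of the sample under $q^1$ and $p$ depends only on $Y_b:=\sum_{x\in\mathcal G_b}N_x$. It satisfies $\mathbb E_p\mathcal L^2=(1+1600/(n-m))^n=O(1)$. The last display says that $\mathrm{Cov}_p(\mathcal L,\Pr_p(E\mid Y_b))\ge1/3$. The Cauchy–Schwarz and Pinsker inequalities now give
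$$I(Y_b;\Phi')\ge2\,\mathrm{Var}_p\big(\Pr\nolimits_p(E\mid Y_b)\big)\ge c.$$

The variables $Y_b$ are independent under Poisson sampling. By (1), the sum of their entropies exceeds their joint entropy by at most $\log(e\sqrt n)$. Subadditivity of conditional entropy then yields $I\ge\sum_{b\text{ good}}I(Y_b;\Phi')-\log(e\sqrt n)$. ∎

### C.2 Sufficient Codes Preserve Low-Degree Statistics

Sufficiency constrains only the law of $\Phi'$. The next lemma shows that, because this constraint holds for all sources, it also ties $\Phi'$ to the actual sample.

**Lemma 4.** *Let $g$ map profiles to $[0,1]$. Let $G$ be a polynomial of degree at most $d\le n$ in finitely many counts, with $\mathbb E_p|g(\Phi)-G|\le\epsilon\le1$. Then*
$$\mathbb E_p\big(g(\Phi')-g(\Phi)\big)^2\le2\epsilon+5n^{3d}\delta.$$

*Proof.* Let $\Delta(x^n)$ be $\mathbb E[g(\Phi')-g(\Phi)\mid X^n=x^n]$, averaged over all reorderings of $x^n$. This function does not depend on the source. It satisfies $|\Delta|\le1$, and $|\mathbb E_q\Delta|\le\delta$ for every $q$.

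Fix symbols $x_1,x_2,\dots$, and put $\Delta_k(q):=\mathbb E_q\Delta(x_1,\dots,x_k,X_{k+1},\dots,X_n)$. For $k<n$, mix $q$ with the point mass at $x_{k+1}$, giving the latter weight $t\in[0,1]$. Along this segment, $\Delta_k$ is a polynomial in $t$ of degree at most $n-k$. Its derivative at $0$ is
$$(n-k)\big(\Delta_{k+1}(q)-\Delta_k(q)\big).$$
By Markov's inequality for polynomials, this derivative is at most $2(n-k)^2\sup|\Delta_k|$ in absolute value. Thus $\sup|\Delta_{k+1}|\le3n\sup|\Delta_k|$, and $|\Delta_k|\le(3n)^k\delta$ by induction.

Under $p$, the orthogonal projection of $\Delta$ onto sums of functions of at most $d$ sample points is given by the Hoeffding decomposition:
$$\Delta^{\le d}=\sum_{|J|\le d}\ \sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\mathbb E_p[\Delta\mid X_{J'}].$$
Hence $|\Delta^{\le d}|\le(n+1)^d2^d(3n)^d\delta\le n^{3d}\delta$. The polynomial $G$ lies in the range of this projection, and $\mathbb E|G|\le2$. So
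$$|\mathbb E[\Delta\,g(\Phi)]|\le\epsilon+|\mathbb E[\Delta^{\le d}G]|\le\epsilon+2n^{3d}\delta.$$
Finally,
$$\mathbb E\big(g(\Phi')-g(\Phi)\big)^2=\big(\mathbb Eg(\Phi')^2-\mathbb Eg(\Phi)^2\big)-2\,\mathbb E[\Delta\,g(\Phi)],$$
and the first difference is at most $\delta$. ∎

### C.3 Recovering Exact Power Sums

Let $\rho_j:=\min\{K_j,j,\log^2(1/\delta)\}$. Call $j$ *rich* if $\rho_j\ge\log^{12}n$, and in that case set
$$\ell_j:=\lfloor\sqrt{\rho_j}/\log^4n\rfloor.$$
Let $\mathcal J$ consist of the rich indices in one residue class modulo $8$, chosen to maximize $\sum_{j\in\mathcal J}\rho_j$. We define two functions of the sample.

- $S$ collects the integers $S_{j,k}:=\sum_{x:\,N_x\in C_j}(N_x-j^2)^k$, for $j\in\mathcal J$ and $0\le k\le\ell_j$.
- $Z$ records, for each symbol $x$, the index $j$ if $N_x\in C_j$ with $j\in\mathcal J$, and the count $N_x$ otherwise.

**Lemma 5.** *Some function of $(\Phi',Z)$ equals $S$ with probability at least $1-n^{-2}$.*

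*Proof.* Fix $j\in\mathcal J$, and set
$$\ell:=\ell_j,\qquad r:=\lceil10\ell\log n\rceil,\qquad d:=\lceil40r\log n\rceil.$$
We have $d\log n=o(\sqrt{\rho_j})$ and $\delta\le e^{-\sqrt{\rho_j}}$. Therefore
$$d\le j\le\sqrt n,\qquad n^{3d}\delta\le n^{-13r}.\tag{6}$$
Put $\sigma:=4j$ and $y(\mu):=(\mu-j^2)/\sigma$. For $|s|\le2$, let $f_s(\mu):=e^{-(y(\mu)-s)^2}$. Sums and lists over $\mu\in\Phi$ are taken with multiplicity.

*Step 1: elementary symmetric functions are preserved.* For $1\le k\le r$, let $e_k(\Phi)$ be the $k$th elementary symmetric polynomial of the list $(f_s(\mu))_{\mu\in\Phi}$. Then $g:=n^{-k}e_k$ takes values in $[0,1]$.

Let $\mathcal Y:=\{x:j^2/4\le\lambda_x\le4j^2\}$, which has at most $n$ elements. Define $\tilde g$ like $g$, but from the list $(f_s(N_x))_{x\in\mathcal Y}$. By (3), except with probability $e^{-cj^2}$, no symbol outside $\mathcal Y$ has its count in $[j^2/2,2j^2]$. Outside this interval, $f_s\le e^{-cj^2}$. The two lists then differ only in at most $2n$ entries of this size, so $\mathbb E|g-\tilde g|\le2^{-d}$.

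We approximate $\tilde g$ under Poisson sampling. Expand a function $h$ of the counts in products of Charlier polynomials, let $h_m$ be its component of total degree $m$, and define
$$\|h\|_*^2:=\sum_m2^m\|h_m\|_2^2.$$
This norm is multiplicative over functions of disjoint sets of counts. For $N\sim\mathrm{Poi}(\lambda)$, the Charlier polynomials $Q_m$ satisfy
$$(1+w)^Ne^{-\lambda w}=\sum_mw^mQ_m(N)/m!,\qquad\mathbb EQ_m(N)^2=m!\,\lambda^m.$$
Taking $w=e^{\mathrm i\theta}-1$ gives $\|e^{\mathrm i\theta N}\|_*^2=e^{\lambda|w|^2}\le e^{\lambda\theta^2}$.

Now $f_s(\mu)=\mathbb E_\theta\,e^{\mathrm i\theta(\mu-j^2-s\sigma)}$ for $\theta\sim\mathcal N(0,2/\sigma^2)$. For $x\in\mathcal Y$, we have $\lambda_x\le\sigma^2/4$, so
$$\|f_s(N_x)\|_*\le\mathbb E_\theta\,e^{\lambda_x\theta^2/2}=(1-2\lambda_x/\sigma^2)^{-1/2}\le\sqrt2.$$
It follows that $\|\tilde g\|_*\le2^{r/2}$. The truncation $G$ of $\tilde g$ at degree $d$ thus has Poisson $L^2$ error at most $2^{(r-d)/2}$. By (1),
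$$\mathbb E|g-G|\le2^{-d}+e\sqrt n\,2^{(r-d)/2}\le n^{-13r}.$$
Lemma 4 and (6) give $\mathbb E(g(\Phi')-g(\Phi))^2\le n^{-12r}$. Hence
$$\mathbb E|e_k(\Phi')-e_k(\Phi)|\le n^{-5r}.$$

*Step 2: narrow Gaussian kernels are preserved.* Let $\Gamma_k(\Phi):=\sum_{\mu\in\Phi}f_s(\mu)^k$. Newton's identities state that
$$\Gamma_k=\sum_{i=1}^{k-1}(-1)^{i-1}e_i\Gamma_{k-i}+(-1)^{k-1}ke_k.$$
Since $e_i\le n^i$ and $\Gamma_i\le n$, induction gives
$$|\Gamma_k(\Phi')-\Gamma_k(\Phi)|\le(3n)^k\max_{i\le k}|e_i(\Phi')-e_i(\Phi)|.$$
Taking $k=r$, we obtain for every $|s|\le2$,
$$\mathbb E\Big|\sum_{\mu\in\Phi'}e^{-r(y(\mu)-s)^2}-\sum_{\mu\in\Phi}e^{-r(y(\mu)-s)^2}\Big|\le n^{-3r}.\tag{7}$$

*Step 3: from kernels to integers.* Let $\xi,\xi'$ be independent $\mathcal N(0,1/(2r))$ variables. For $0\le k\le\ell$, put $H_k(s):=\mathbb E(s+\mathrm i\xi')^k$ and
$$\kappa_k(y):=\sqrt{r/\pi}\int_{-2}^2H_k(s)e^{-r(y-s)^2}ds=\mathbb E\big[(y+\xi+\mathrm i\xi')^k\,\mathbf 1\{|y+\xi|\le2\}\big].$$
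By rotational invariance, $\mathbb E(y+\xi+\mathrm i\xi')^k=y^k$. Also $\mathbb E|\xi+\mathrm i\xi'|^{2k}=k!/r^k\le1$, so $|H_k|\le3^k$ on $[-2,2]$. Since $\Pr(|\xi|\ge1)\le2e^{-r}$, the Cauchy–Schwarz inequality gives the first bound below, and the bound on $H_k$ gives the second:
$$|\kappa_k(y)-y^k|\le2\cdot3^ke^{-r/2}\ \ (|y|\le1),\qquad|\kappa_k(y)|\le2\cdot3^ke^{-r/2}\ \ (|y|\ge3).$$

Let $\Theta_{j,k}(\Phi):=\sigma^k\sum_{\mu\in\Phi}\kappa_k(y(\mu))$. Counts in $C_j$ have $|y|\le1$. Counts in the other cells of $\mathcal J$ have $|y|\ge3$, because these indices differ from $j$ by at least $8$. All remaining counts are known from $Z$. As $3\sigma\le n$, the value $\Theta_{j,k}(\Phi)$ equals $S_{j,k}$ plus a function of $Z$, up to an error of at most $2n^{\ell+1}e^{-r/2}<1/8$.

Integrating (7) over $s$ gives
$$\mathbb E|\Theta_{j,k}(\Phi')-\Theta_{j,k}(\Phi)|\le4n^\ell\sqrt r\,n^{-3r}\le n^{-10}.$$
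There are at most $n$ pairs $(j,k)$. So with probability at least $1-n^{-2}$, all these differences are below $1/4$. Subtracting the function of $Z$ from $\Theta_{j,k}(\Phi')$ and rounding then recovers every $S_{j,k}$. ∎

### C.4 The Entropy of Power Sums

The next lemma combines two known devices. One is the cyclotomic divisibility used to study polynomials with small coefficients and a multiple zero at $1$ (see [5], and [4] for the related square-root phenomenon). The other is the rank bound for random sign sums, as in Odlyzko [14].

**Lemma 6.** *Let $\frac12\log^2n\le\ell\le\sqrt n$ and $w\ge\ell^2$. Let $a_1,\dots,a_{\ell^2}$ be independent variables on $\{0,\dots,w-1\}$, each taking every value with probability at least $c_0/w$. Then the vector $(\sum_ia_i^k)_{0\le k\le\ell}$ takes no value with probability above $\exp(-c\,c_0\ell^2/\log^4n)$.*

*Proof.* Let $\Pi(z)$ be the product of $1+z+\dots+z^{m-1}$ over all primes $m\le\ell/\log_2(2n)$, and let $M$ be its degree. By Chebyshev's bound on the number of primes,
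$$\max\{8,\ c\ell^2/\log^4n\}\le M\le\ell^2.$$

Suppose two tuples $a,a'$ have the same power sums through degree $\ell$. Then
$$f(z):=\sum_iz^{a_i}-\sum_iz^{a_i'}$$
is divisible by $(z-1)^{\ell+1}$ in $\mathbb Z[z]$. For a prime $m$ as above, multiply $f(\zeta)$ over all primitive $m$th roots of unity $\zeta$. Since $\prod_\zeta(1-\zeta)=m$, the result is an integer multiple of $m^{\ell+1}$. Its modulus is at most $(2n)^{m-1}\le2^\ell$, so it is zero. Cyclotomic polynomials are irreducible, and hence $\Pi$ divides $f$.

The power sums therefore determine $\sum_iv(a_i)$, where $v(a):=z^a\bmod\Pi$, viewed in $\mathbb Q^M$. Any $M$ consecutive vectors $v(a)$ are linearly independent, because $\Pi(0)\ne0$. So a subspace of dimension at most $M/4$ contains $v(a)$ for at most $(M/4)\lceil w/M\rceil\le w/2$ values of $a$.

Condition on all but the first $\lfloor M/4\rfloor$ variables. Generate each remaining $a_i$ by choosing between two independent copies $b_i,b_i'$ with a fair coin. Given $b_i$ and the earlier copies, with probability at least $c_0/2$ the vector $v(b_i')$ lies outside the span of $v(b_i)$ and the earlier differences. Hence the rank of the differences $v(b_i')-v(b_i)$ stochastically dominates $\mathrm{Bin}(\lfloor M/4\rfloor,c_0/2)$.

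Given the copies, the coins produce any fixed sum with probability at most $2^{-\text{rank}}$. Indeed, once the coins outside a basis of the differences are fixed, at most one choice of the others gives that sum. Taking expectations gives the bound $(1-c_0/4)^{\lfloor M/4\rfloor}$. ∎

### C.5 Proof of Theorem 1(b)

The variable $S$ is a function of the profile, so it takes at most $2^n$ values. Lemma 5 and Fano's inequality give $H(S\mid\Phi',Z)\le1$. Since $S$ and $Z$ are functions of $X^n$,
$$I\ge I(S;\Phi'\mid Z)\ge H(S\mid Z)-1.$$

If $\lambda_x\in C_j$, Stirling's formula shows that $\mathrm{Poi}(\lambda_x)$ gives probability $\Theta(1/j)$ to each of the $2j+1$ integers in $C_j$. Let $\mathcal E$ be the event that, for every $j\in\mathcal J$, at least $\ell_j^2$ symbols have both $\lambda_x$ and $N_x$ in $C_j$. This event is determined by $Z$. We have $K_j\ge\log^{12}n$ and $\ell_j^2\le K_j/\log^8n$, so the Chernoff bound and (1) give $\Pr(\mathcal E)\ge1/2$.

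Under Poisson sampling, the counts remain independent given $Z$. On $\mathcal E$, apply Lemma 6 in each cell of $\mathcal J$ to $\ell_j^2$ of these symbols, conditioning on the other counts. For every value $s$, this gives
$$\Pr\nolimits_{\rm Poi}(S=s\mid Z)\le\exp\Big(-c\sum_{j\in\mathcal J}\ell_j^2/\log^4n\Big).$$
By (1), the conditional divergence between the true and Poisson laws of $S$ given $Z$ is at most $\log(e\sqrt n)$. Therefore
$$H(S\mid Z)\ge\mathbb E\big[-\log\Pr\nolimits_{\rm Poi}(S\mid Z)\big]-\log(e\sqrt n)\ge\frac c{\log^{12}n}\sum_{j\text{ rich}}\rho_j-O(\log n).$$

The cells that are not rich contribute at most $B_n(p)\log^{12}n$ to $R_n(p,\delta)$. Bounding $B_n(p)$ by Lemma 3, we conclude that
$$R_n(p,\delta)\le O(\log^{15}n)\,(1+I).\qquad∎$$

## D Consequences

### D.1 The Worst Case

*Proof of Corollary 2.* Let $k:=\min\{\log^2(1/\delta),n^{1/4}\}$ and $J:=(n/k)^{1/3}$, so that $1\le k\le J$. The claimed length is $kJ$.

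Since $\sum_jj^2K_j\le n$, the cells beyond $J$ hold at most $n/J^2=kJ$ symbols. Each earlier cell contributes at most $\min\{J,\log^2(1/\delta)\}=k$. Thus $R_n(p,\delta)=O(kJ)$, and in particular $B_n(p)=O(n^{1/3})$. The same calculation with $\hat K_j$ bounds (5) by $\tilde O(kJ)$ for every sample.

Conversely, take $\lfloor k\rfloor$ symbols of probability $j^2/n$ for each $j\le J/2$, and give the remaining mass to one more symbol. This distribution has $R_n(p,\delta)=\Omega(kJ)$, and Theorem 1(b) applies. ∎

### D.2 Inference and Lossless Compression

We use the sketch with $\delta=1/4$. For $\psi\in\mathcal F_t$, write $\Lambda_q(\psi):=|\mathcal F_t|\Pr_q(\psi)$.

**Lemma 7.** *For every $q$ and all $\psi,\psi'\in\mathcal F_t$,*
$$\Lambda_q(\psi)\le en,\qquad\Lambda_q(\psi')\ge\Lambda_q(\psi)^2/(e^3n).$$

*Proof.* Averaging (4) over assignments under the source $q$ shows that, throughout $\mathcal F_t$,
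$$\mathbb E_q[e^{-\eta}\mathbf 1\{T=t\}]\le\Lambda_q\le\mathbb E_q[e^{\eta}\mathbf 1\{T=t\}].$$
By the Cauchy–Schwarz inequality, $\Lambda_q(\psi)^2\le\Lambda_q(\psi')\,\mathbb E_qe^{3\eta}$. Both claims now follow from $\eta\le1+2U$ and Lemma 2. ∎

*Proof of Theorem 2.* By Appendix B.3, the sketch has length at most $b=\tilde O(B_n(p))$ with probability at least $1-1/(2n)$. At most $2^b$ sketches are this short. Let $\theta:=2^{-b}/(2n)$. The patterns with a short sketch and $\Lambda_p<\theta$ have total probability at most $1/(2n)$. Hence
$$\Pr\nolimits_p(\Lambda_p(\Psi)\ge\theta)\ge1-1/n.$$
This is the event in the theorem. Fix an outcome $\psi$ in it, with sketch $t$.

Any $q$ as in the statement has $\Lambda_q(\psi)\ge\Lambda_p(\psi)\ge\theta$. By Lemma 7, the pattern laws under $p$ and under $q$ are both at least $\tau:=\theta^2/(e^3n)$ times the uniform law on $\mathcal F_t$.

Split the sample into $\lfloor n/m\rfloor$ blocks, and take the median of the block estimates. This estimator reads only the pattern, and its failure probability over $\mathcal P$ is at most $e^{-c\lfloor n/m\rfloor}$. That is less than $\tau/2$ whenever $m\le m_0:=c'n/(b+\log n)$, for a small constant $c'>0$.

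On a uniformly random pattern from $\mathcal F_t$, the median is then within $\varepsilon$ of $f(p)$ with probability above $1/2$. The same holds for $f(q)$. The two events intersect, so $|f(p)-f(q)|\le2\varepsilon$. ∎

*Proof of Theorem 3.* Let $\omega(\phi\mid t)$ be the fraction of patterns in $\mathcal F_t$ that have profile $\phi$. Send the sketch, followed by a Shannon codeword for $\phi$ under $\omega(\cdot\mid t)$. By Lemma 7, $\Pr_p(\phi)\le en\,\omega(\phi\mid t)$ for every $p$. The second part therefore has length at most $\log_2(1/\Pr_p(\phi))+O(\log n)$. Take expectations and apply Theorem 1(a). ∎

### D.3 Narrower Windows

*Proof of Theorem 4.* Use windows of $\lfloor jn^{-\gamma}/\log n\rfloor+1$ integers, and take $\ell:=\lceil(\beta+2)/\gamma\rceil$. Each cell has $O(n^\gamma\log n)$ windows, so the length bound follows as in Appendix B.3. Since $\ell$ is constant, the algorithm of Section 3.1 runs in polynomial time.

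By (3), with probability $1-n^{-\omega(1)}$ every observed symbol has $|\sqrt{N_x}-\sqrt{\lambda_x}|<D/100$. A window with more than one element has $j\ge n^\gamma$, and on this event its symbols satisfy
$$|u_x|\le\frac{jn^{-\gamma}}{\log n}\cdot\frac{3(D/100+1)}j\le\frac{n^{-\gamma}}{10}.$$
In the other windows, $u_x=0$.

For every assignment satisfying these bounds on $u$, there are no large rows, and Step 1 of Lemma 1 applies on the disc $|z|\le n^\gamma$. So (4) holds with $\eta=n^{1-\gamma\ell}\le n^{-\beta-1}$. The total variation error is at most $n^{-\beta-1}+n^{-\omega(1)}\le n^{-\beta}$. ∎

## References

[1] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and A. T. Suresh. Tight bounds for universal compression of large alphabets. *ISIT*, 2013.

[2] J. Acharya, H. Das, A. Orlitsky, and A. T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. *ICML*, 2017.

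[3] A. Barvinok. Computing the permanent of (some) complex matrices. *Foundations of Computational Mathematics*, 16, 2016. arXiv:1405.1303.

[4] P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on $[0,1]$. *Proceedings of the London Mathematical Society*, 79, 1999.

[5] D. W. Boyd. On a problem of Byrnes concerning polynomials with restricted coefficients. *Mathematics of Computation*, 66, 1997.

[6] Y. Han. On the high accuracy limitation of adaptive property estimation. *AISTATS*, 2021. arXiv:2008.11964.

[7] Y. Han, J. Jiao, and T. Weissman. Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*, 2018.

[8] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

[9] Y. Han, J. Niles-Weed, Y. Shen, and Y. Wu. Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355, 2025.

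[10] Y. Han and K. Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. *SODA*, 2021. arXiv:2004.03166.

[11] Y. Hao and A. Orlitsky. Profile entropy: A fundamental measure for the learnability and compressibility of discrete distributions. arXiv:2002.11665, 2020.

[12] M. Hayashi and V. Y. F. Tan. Minimum rates of approximate sufficient statistics. *IEEE Transactions on Information Theory*, 64, 2018. arXiv:1612.02542.

[13] L. Le Cam. Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*, 35, 1964.

[14] A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. *Journal of Combinatorial Theory, Series A*, 47, 1988.

[15] A. Orlitsky, N. P. Santhanam, K. Viswanathan, and J. Zhang. On modeling profiles instead of values. *UAI*, 2004.
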